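# Optimal orthogonalization with a prescribed number of continuous parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A\in\mathbb C^{n\times k}$ have linearly independent columns. Huhtanen and Uusitalo found the least spectral norm distance $\omega_j(A)$ from $AX$ to the matrices with orthonormal columns, when $X$ is a scalar plus a matrix of rank at most $j$. Here the structure of $X$ is optimized as well. We admit every process in which $X$ is determined by $N$ real parameters that depend continuously on the matrix, and we measure its worst error over the matrices having the singular values of $A$. The optimal error is found exactly, for every $N$ and all singular values. It results from cutting the singular values into consecutive groups, of sizes $k_p$ with $k^2-\sum k_p^2\le N$, so as to minimize the largest relative spread of a group. With fewer parameters than corrections of rank $j$ have, the optimal error is at most $\omega_j(A)$, and it can be zero when $\omega_j(A)$ is close to one. The lower bound combines subspace iteration with dimension theory.

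**Keywords** optimal orthogonalization, small rank correction, preconditioning, nonlinear width, flag manifold, subspace iteration

**MSC(2020)** 65F25, 65F08, 41A46, 15A60

## 1 Introduction

Our subject is the accuracy to which the columns of a matrix can be orthogonalized with a given number of parameters. Let $A\in\mathbb C^{n\times k}$ have the singular values $\sigma_1\ge\dots\ge\sigma_k>0$, and write $\mathcal Q$ for the $n$-by-$k$ matrices with orthonormal columns. Huhtanen and Uusitalo [11] posed the problem

$$\min_{X\in\mathcal X,\ Q\in\mathcal Q}\|AX-Q\| \tag{1.1}$$

for a set $\mathcal X\subset\mathbb C^{k\times k}$ with few degrees of freedom. We use the spectral norm throughout. Let $\mathcal F_j$ be the set of $k$-by-$k$ matrices of rank at most $j$, where $2j<k$. Their main result [11, Theorem 2.8] gives, for $\mathcal X=\mathbb CI+\mathcal F_j$, the value

$$\omega_j(A)=\frac{\sigma_{j+1}-\sigma_{k-j}}{\sigma_{j+1}+\sigma_{k-j}}. \tag{1.2}$$

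This is optimality within one set, of real dimension $2j(2k-j)+2$. The same parameters could be spent on a banded factor, a hierarchical matrix or a product of circulant and diagonal matrices. We determine the best that any such choice can guarantee when the parameters are chosen continuously.

A *grouping* $\pi$ is a partition of $\{1,\dots,k\}$ into intervals $I_p=\{a_p,\dots,b_p\}$, $p=1,\dots,s$. For an integer $N\ge0$, put

$$d(\pi)=k^2-\sum_{p=1}^s|I_p|^2,\qquad e(\pi)=\max_p\frac{\sigma_{a_p}-\sigma_{b_p}}{\sigma_{a_p}+\sigma_{b_p}},\qquad \Omega_N(A)=\min_{d(\pi)\le N}e(\pi). \tag{1.3}$$

We prove that every process with $N$ continuous real parameters has error at least $\Omega_N(A)$ on some matrix with the singular values of $A$. An explicit process attains this error on all such matrices, with an $X$ that is applied in $O(N+k)$ operations.

The number (1.2) is one candidate in (1.3). It belongs to the grouping with $j$ singletons at each end. We obtain

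$$\Omega_{2j(2k-2j-1)}(A)\ \le\ \omega_j(A)\ \le\ \Omega_{2(j+1)(k-j-1)-1}(A), \tag{1.4}$$

where the second inequality requires $2j+2\le k$. The first inequality, which can be strict by a wide margin, improves on the error (1.2) at a smaller parameter count. The second extends the lower bound (1.2), in the worst case over singular vectors, to all continuous processes with fewer than $2(j+1)(k-j-1)$ parameters. That threshold is sharp.

The closest earlier results fix the structure in advance. Distances to unitary plus low rank matrices are treated in [3, 10]; see also [16] for related problems in unitarily invariant norms. Optimal preconditioning within diagonal, block diagonal and other prescribed families is studied in [6, 13, 15]. Correcting a few eigenvalues, as our optimal process does, is a standard device [8]. The main contribution here is the exactly matching lower bound.

Our way of counting parameters is that of Aleksandrov widths and continuous nonlinear widths [4, 5]. Exact Aleksandrov widths of $\ell_p$ balls go back to Stesin [19]. For estimates of linear, Gelfand and Kolmogorov widths of Schatten balls, see [17]. Kech, Vrana and Wolf [14] used topology to bound the number of measurements that identify a matrix of known spectrum exactly. We know of no earlier determination of the Aleksandrov widths of general unitary orbits.

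Section 2 defines the processes, constructs the optimal one and proves the lower bound. Section 3 gives examples, a version without continuity for certain structured sets, and the real and additive counterparts. Conclusions are drawn in Section 4, and a combinatorial fact is proved in Appendix A.

## 2 Optimal processes with $N$ parameters

Write $\delta(B)=\min_{Q\in\mathcal Q}\|B-Q\|$. As is well known, $\delta(B)=\max_a|1-\sigma_a(B)|$; see [11, Proposition 2.3]. Hence, for $0\le\varepsilon<1$, we have $\delta(BX)\le\varepsilon$ if and only if $X$ is invertible and $D=(XX^*)^{-1}$ satisfies

$$(1-\varepsilon)^2D\ \le\ B^*B\ \le\ (1+\varepsilon)^2D \tag{2.1}$$

in the positive semidefinite order. This condition is convex in $D$.

### 2.1 Parameters of orthogonalization

Let $\mathcal O(A)$ be the compact set of $n$-by-$k$ matrices having the singular values of $A$. Dimension means covering dimension. For manifolds and semialgebraic sets it is the usual real dimension.

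**Definition 2.1.** A *process with $N$ parameters* on $\mathcal O(A)$ consists of a compact metric space $K$ of dimension at most $N$, a continuous map $\phi:\mathcal O(A)\to K$, and an arbitrary map $X:K\to\mathbb C^{k\times k}$. Its error at $B$ is $\delta\big(BX(\phi(B))\big)$.

Any continuous choice of $X$ from a set $\mathcal X$ of dimension $N$ is such a process. So is any rule that computes $N$ continuous real functions of $B$ and then builds $X$ from their values. The singular values may be used free of charge.

For distinct singular values, Algorithm 1 of [11] is a process in this sense. Its parameter is the list of $2j$ orthogonal lines spanned by the extreme right singular vectors. These lists form a manifold of dimension

$$N_j=2j(2k-2j-1).$$

Some regularity of $\phi$ is necessary. By compactness, a discontinuous choice from a large finite set, which has dimension zero, gives an arbitrarily small error. Note also that $X$ must be determined by the parameters alone. Thus the coefficients of a polynomial $p$ do not count as a parametrization of $p(B^*B)$, whose application requires $B$ again.

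### 2.2 Orthogonalization with respect to $\mathcal X=\mathcal X_N$

The unitary similarity orbit of a Hermitian matrix with eigenvalue multiplicities $k_1,\dots,k_s$ is a compact manifold of dimension $k^2-\sum k_p^2$. Let $\mathcal X_N$ be the set of positive definite matrices for which this number is at most $N$. This set does not depend on $A$.

**Theorem 2.2.** *Let $A\in\mathbb C^{n\times k}$ have linearly independent columns. For $\mathcal X=\mathcal X_N$, the value of* (1.1) *is $\Omega_N(A)$. There is a solution $X=rI+F$ with $F$ Hermitian of rank at most $N/k$. It is produced by a process with $N$ parameters whose error equals $\Omega_N(A)$ throughout $\mathcal O(A)$.*

*Moreover, if $\mathcal X$ has dimension at most $N$ and is invariant under unitary similarities, then $\delta(AX)\ge\Omega_N(A)$ for all $X\in\mathcal X$.*

*Proof.* Among the groupings with $e(\pi)\le\Omega_N(A)$, take one with the least $d(\pi)$. Then $d(\pi)\le N$ and $e(\pi)=\Omega_N(A)$.

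This grouping does not separate equal singular values. Indeed, if $\sigma_{b_p}=\sigma_{a_{p+1}}$, move the boundary index of the shorter of $I_p,I_{p+1}$ into the other interval, in either direction if the lengths agree. Discard an interval that becomes empty. This lowers $d(\pi)$ without raising $e(\pi)$, a contradiction.

For $B\in\mathcal O(A)$, the spectral projector $P_p(B)$ of $B^*B$ belonging to $I_p$ is therefore a fixed polynomial in $B^*B$. Set

$$X_B=\sum_{p=1}^s r_pP_p(B),\qquad r_p=\frac{2}{\sigma_{a_p}+\sigma_{b_p}}. \tag{2.2}$$

The map $B\mapsto X_B$ is continuous, and its values lie in one unitary similarity orbit of dimension $d(\pi)$. So it is a process with $N$ parameters, and $X_B\in\mathcal X_N$. The singular values of $BX_B$ are $r_p\sigma_a$ with $a\in I_p$, whence $\delta(BX_B)=e(\pi)$.

If $I_q$ is a longest interval, then $k^2-N\le\sum|I_p|^2\le k|I_q|$. Thus $X_B-r_qI$ has rank at most $N/k$.

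For the lower bounds, let $\varepsilon=\delta(AX)$. Since $\Omega_N(A)<1$, we may assume $\varepsilon<1$. The orbit of $D=(XX^*)^{-1}$ has dimension at most $N$. For $X\in\mathcal X_N$ this is immediate. For an invariant $\mathcal X$ it holds because the orbit of $X$ lies in $\mathcal X$, and every unitary similarity fixing $X$ fixes $D$.

Let $g_1^2\ge\dots\ge g_k^2$ be the eigenvalues of $D$, with $g_a>0$. By (2.1) and the monotonicity of eigenvalues,

$$(1-\varepsilon)g_a\le\sigma_a\le(1+\varepsilon)g_a,\qquad a=1,\dots,k. \tag{2.3}$$

Grouping the indices by the value of $g_a$ gives $d(\pi)\le N$ and $e(\pi)\le\varepsilon$. □

For a given tolerance, a grouping with the least $d(\pi)$ is found from the singular values in $O(k^2)$ operations; see Algorithm 1. Singular vectors are needed only outside the longest interval.

**Algorithm 1** Compute $X$ with $\delta(AX)\le\varepsilon$

1. Read $A$ and $0\le\varepsilon<1$. Compute $\sigma_1,\dots,\sigma_k$ and set $M_0=0$.
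2. For $b=1,\dots,k$, let $M_b$ be the maximum of $M_{a-1}+(b-a+1)^2$ over those $a\le b$ with $\sigma_a-\sigma_b\le\varepsilon(\sigma_a+\sigma_b)$.
3. Trace the maximizers back from $b=k$ to get $\pi$ with $d(\pi)=k^2-M_k$.
4. With $I_q$ a longest interval, return $X=r_qI+\sum_{p\ne q}(r_p-r_q)P_p(A)$.

**Corollary 2.3.** *Let $2j<k$. Then $\Omega_{N_j}(A)\le\omega_j(A)$ for every $A$, while*

$$\dim\mathcal X_{N_j}\le4j(k-j)+1<\dim(\mathbb CI+\mathcal F_j).$$

*Proof.* The grouping with $j$ singletons at each end of the interval $\{j+1,\dots,k-j\}$ has $d(\pi)=N_j$ and $e(\pi)=\omega_j(A)$.

A grouping with $s$ intervals has $\sum|I_p|^2\le(k-s+1)^2+s-1$, that is, $d(\pi)\ge(s-1)(2k-s)$. This bound increases strictly for $1\le s\le k$ and equals $N_j$ at $s=2j+1$. So a matrix in $\mathcal X_{N_j}$ has at most $2j+1$ distinct eigenvalues, and $\dim\mathcal X_{N_j}\le N_j+2j+1$. □

The rank of the correction may exceed $j$, as it must whenever the error is below $\omega_j(A)$. The comparison is in the number of parameters.

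### 2.3 Orthogonalization with respect to arbitrary continuous parameters

The lower bound in Theorem 2.2 used the fact that $\mathcal X$ contains whole unitary orbits. Sparse and most other structured sets do not, and a different argument is needed. We show that a process with error below $\Omega_N(A)$ would deform the flag manifold towards a set of smaller dimension.

The deformation is subspace iteration with $D=(XX^*)^{-1}$. For a fixed matrix, the description of its limits by a triangular factorization with a permutation is classical [18, 20]. Here the matrix varies with the starting flag, and its eigenvalues may coalesce.

For an invertible $Y\in\mathbb C^{k\times k}$, let $[Y]$ be the flag of subspaces spanned by its first $1,2,\dots,k$ columns. Thus $[YR]=[Y]$ for every invertible upper triangular $R$. The flags form a compact connected manifold $\mathrm{Fl}$, without boundary, of dimension

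$$\nu=k(k-1).$$

Invertible matrices act on it continuously by $C[Y]=[CY]$. Each flag is $f=[V]$ with $V$ unitary and unique up to a diagonal unitary factor on the right. With $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, the formula

$$B_f=\begin{bmatrix}V\Sigma V^*\\0\end{bmatrix}$$

therefore defines a continuous map from $\mathrm{Fl}$ to $\mathcal O(A)$.

Call a sequence $g=(g_1,\dots,g_k)$ of positive numbers *$\varepsilon$-admissible* if it satisfies (2.3). It need not be monotone. Put

$$c(g)=\#\{(a,b):a<b,\ g_a>g_b\}.$$

Let $\mathcal P_g$ be the group of invertible matrices $P$ with $P_{ab}=0$ whenever $g_a<g_b$. These are the block upper triangular matrices when the indices are sorted into blocks by decreasing value of $g$. Let $S_g$ be the closure of $\{[P]:P\in\mathcal P_g\}$.

The stabilizer of $[I]$ in $\mathcal P_g$ consists of its upper triangular members. So the complex dimension of the orbit of $[I]$ is the number of free entries below the diagonal, which is $\binom k2-c(g)$. When flags are represented by orthogonal projectors, this orbit is semialgebraic. Taking its closure does not increase the dimension [2, Section 2.8]. Hence

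$$\dim S_g=\nu-2c(g). \tag{2.4}$$

**Proposition 2.4.** *Let $D_i\to D$, all these matrices being positive definite. Let $f_i\to f$ in $\mathrm{Fl}$, let $t_i\to\infty$, and suppose $D_i^{t_i}f_i\to f'$. Assume that $B_f$ and $D$ satisfy* (2.1) *with $0\le\varepsilon<1$. Then there are a unitary $W$ and an $\varepsilon$-admissible $g$ such that*

$$D=W\operatorname{diag}(g_1^2,\dots,g_k^2)W^*\quad\text{and}\quad f'\in WS_g.$$

*Proof.* Write $f_i=[V_i]$ and $D_i=W_i\Delta_iW_i^*$, where $V_i,W_i$ are unitary and $\Delta_i$ is diagonal with non-increasing entries. After passing to a subsequence, these matrices converge to $V$, $W$ and $\Delta$.

Every invertible matrix has an LPU factorization [9, Section 3.5]. Thus $W^*V=L\Pi R$, with $L$ unit lower triangular, $\Pi$ a permutation and $R$ invertible upper triangular. Replace $W_i,W$ by $W_i\Pi,W\Pi$. Replace $\Delta_i,\Delta,L$ by $\Pi^*\Delta_i\Pi,\Pi^*\Delta\Pi,\Pi^*L\Pi$. Write $\Delta=\operatorname{diag}(g_a^2)$ with $g_a>0$. Then

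$$WL=VR^{-1},\qquad L_{ab}=(L^{-1})_{ab}=0\quad\text{whenever } g_a>g_b, \tag{2.5}$$

and all principal minors of $L$ equal one.

We first check that $g$ is admissible. Let $e_a$ be the $a$-th standard basis vector. The nonzero vector $x=WLe_a=VR^{-1}e_a$ lies in the span of the first $a$ columns of $V$. By (2.5), it is also a combination of the vectors $We_b$ with $g_b\le g_a$. Therefore

$$\sigma_a^2\|x\|^2\le\|B_fx\|^2\le(1+\varepsilon)^2x^*Dx\le(1+\varepsilon)^2g_a^2\|x\|^2.$$

Similarly, $y=W(L^{-1})^*e_a=VR^*e_a$ lies in the span of columns $a,\dots,k$ of $V$. It is a combination of the vectors $We_b$ with $g_b\ge g_a$. Therefore

$$\sigma_a^2\|y\|^2\ge\|B_fy\|^2\ge(1-\varepsilon)^2y^*Dy\ge(1-\varepsilon)^2g_a^2\|y\|^2.$$

This proves (2.3).

Next put $Y_i=W_i^*V_iR^{-1}$, so that $f_i=W_i[Y_i]$ and $Y_i\to L$. Sort the indices into blocks by decreasing value of $g$. The principal minors of $L$ are nonzero, so the block LU factorization in this order exists and is continuous near $L$. For large $i$ it gives

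$$Y_i=(I+E_i)P_i,\qquad P_i\in\mathcal P_g,$$

where the $E_i$ are bounded and $(E_i)_{ab}=0$ unless $g_a<g_b$. Consequently,

$$D_i^{t_i}f_i=W_i\big(I+\Delta_i^{t_i}E_i\Delta_i^{-t_i}\big)\,[\Delta_i^{t_i}P_i].$$

When $g_a<g_b$, the ratio $(\Delta_i)_{aa}/(\Delta_i)_{bb}$ has a limit below one. Hence $\Delta_i^{t_i}E_i\Delta_i^{-t_i}\to0$. The flags $[\Delta_i^{t_i}P_i]$ lie in the compact set $S_g$, and it follows that $f'\in WS_g$. □

We use three standard facts about compact metric spaces. Here $\check H^*$ denotes Čech cohomology with coefficients in $\mathbb Z_2$.

- **(T1)** If a continuous map $Z\to K$ has all fibers of dimension at most $l$, then $\dim Z\le\dim K+l$ [12, Theorem VI 7].
- **(T2)** If $\dim Z<\nu$, then $\check H^\nu(Z)=0$. For a compact $\nu$-dimensional manifold without boundary, $\check H^\nu\ne0$. See [7, 12].
- **(T3)** If $Z_1\supset Z_2\supset\cdots$ and a class in $\check H^\nu(Z_1)$ vanishes on $\bigcap_TZ_T$, then it vanishes on some $Z_T$ [7, Chapter X].

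**Theorem 2.5.** *Let $A\in\mathbb C^{n\times k}$ have linearly independent columns, and let $N\ge0$ be an integer. Every process with $N$ parameters has error at least $\Omega_N(A)$ at some $B\in\mathcal O(A)$. Consequently,*

$$\min_{(K,\phi,X)}\ \sup_{B\in\mathcal O(A)}\ \min_{Q\in\mathcal Q}\|BX(\phi(B))-Q\|=\Omega_N(A),$$

*where the outer minimum is over all processes in Definition* 2.1. *It is attained by* (2.2).

*Proof.* In view of Theorem 2.2, only the lower bound remains. Suppose a process has error less than $\Omega_N(A)$ everywhere. Then $\Omega_N(A)>0$. This forces $N<\nu$, since the grouping into singletons has $d(\pi)=\nu$. Put $\psi(f)=\phi(B_f)$ and replace $K$ by $\psi(\mathrm{Fl})$.

*Step 1: making the output continuous.* For $\theta\in K$, the fiber $\psi^{-1}(\theta)$ is compact. So there is $\varepsilon_\theta<\Omega_N(A)$ with $\delta(B_fX(\theta))<\varepsilon_\theta$ on this fiber. In particular, $D_\theta=(X(\theta)X(\theta)^*)^{-1}$ exists. The set

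$$O_\theta=K\setminus\psi\big(\{f:\delta(B_fX(\theta))\ge\varepsilon_\theta\}\big)$$

is an open neighborhood of $\theta$. Choose a finite subcover $\{O_{\theta_i}\}$ and a subordinate partition of unity $\{\rho_i\}$. Set

$$D(\theta)=\sum_i\rho_i(\theta)D_{\theta_i},\qquad \varepsilon=\max_i\varepsilon_{\theta_i}<\Omega_N(A).$$

If $\rho_i(\psi(f))>0$, then $B_f$ and $D_{\theta_i}$ satisfy (2.1). By convexity, $B_f$ and $D(\psi(f))$ satisfy (2.1) for every $f$.

*Step 2: the limit set of subspace iteration.* For $t\ge0$, define

$$h_t:\mathrm{Fl}\to K\times\mathrm{Fl},\qquad h_t(f)=\big(\psi(f),\,D(\psi(f))^tf\big).$$

This is continuous in $(t,f)$. For $T=1,2,\dots$, let $Z_T$ be the closure of $\bigcup_{t\ge T}h_t(\mathrm{Fl})$, and let $Z=\bigcap_TZ_T$.

Any $(\theta,f')\in Z$ is a limit of points $h_{t_i}(f_i)$ with $t_i\to\infty$. We may assume $f_i\to f$, and then $\psi(f)=\theta$. By Proposition 2.4, $f'\in WS_g$ for some diagonalization $D(\theta)=W\operatorname{diag}(g_a^2)W^*$ with $g$ being $\varepsilon$-admissible.

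For fixed $\theta$ there are finitely many such $g$. For fixed $\theta$ and $g$, the matrix $W$ is unique up to a right unitary factor commuting with $\operatorname{diag}(g_a^2)$. Such a factor belongs to $\mathcal P_g$ and preserves $S_g$. Thus the fiber of $Z$ over $\theta$ lies in a finite union of compact sets $WS_g$.

By Proposition A.1, every $\varepsilon$-admissible $g$ satisfies $\Omega_{2c(g)}(A)\le\varepsilon<\Omega_N(A)$. Hence $2c(g)\ge N+1$. By (2.4), every fiber of $Z\to K$ has dimension at most $\nu-N-1$. Now (T1) gives

$$\dim Z\le\nu-1.$$

*Step 3: the contradiction.* Take a nonzero $\xi\in\check H^\nu(\mathrm{Fl})$, and let $\mathrm{pr}:K\times\mathrm{Fl}\to\mathrm{Fl}$ be the projection. By (T2), $\mathrm{pr}^*\xi$ vanishes on $Z$. By (T3), it vanishes on some $Z_T$. Since $h_T$ maps into $Z_T$, we get $(\mathrm{pr}\circ h_T)^*\xi=0$. But $\mathrm{pr}\circ h_T$ is homotopic to $\mathrm{pr}\circ h_0$, which is the identity. So $\xi=0$, a contradiction. □

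In particular, the number $k^2-M_k$ in Algorithm 1 is the exact number of continuous parameters needed to guarantee the tolerance $\varepsilon$ on $\mathcal O(A)$. We can now complete the comparison (1.4).

**Corollary 2.6.** *Let $2j+2\le k$. Every process with fewer than $2(j+1)(k-j-1)$ parameters has error at least $\omega_j(A)$ somewhere on $\mathcal O(A)$. For some $A$, this fails with $2(j+1)(k-j-1)$ parameters.*

*Proof.* If all intervals of $\pi$ have length at most $k-j-1$, their lengths are majorized by $(k-j-1,j+1,0,\dots,0)$. Then $d(\pi)\ge2(j+1)(k-j-1)$. Therefore

$$d(\pi)<2(j+1)(k-j-1)\quad\Longrightarrow\quad\max_p|I_p|\ge k-j. \tag{2.6}$$

An interval of this length contains both $j+1$ and $k-j$, so $e(\pi)\ge\omega_j(A)$. Apply Theorem 2.5.

For sharpness, take $\sigma_1=\dots=\sigma_{j+1}>\sigma_{j+2}=\dots=\sigma_k$. Then $\omega_j(A)>0$, whereas $\Omega_{2(j+1)(k-j-1)}(A)=0$. □

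In the following ranges of $N$, it is optimal to keep the tightest window of singular values and to correct those outside it.

**Corollary 2.7.** *Let $m$ be an integer with $0\le m<k$, and let $m(2k-m-1)\le N<2(m+1)(k-m-1)$. Then*

$$\Omega_N(A)=\min_{0\le p\le m}\frac{\sigma_{p+1}-\sigma_{k-m+p}}{\sigma_{p+1}+\sigma_{k-m+p}}. \tag{2.7}$$

*Proof.* The range of $N$ is nonempty only if $(m+1)(m+2)<2k$, which implies $2m+2\le k$. By (2.6), a grouping with $d(\pi)\le N$ has an interval of length at least $k-m$. Conversely, one interval of length $k-m$ together with $m$ singletons has $d(\pi)=m(2k-m-1)$. □

Take $m=2j$ and $k>(j+1)(2j+1)$. Then $\omega_j(A)$ is the optimal error for $N_j$ parameters if and only if the central window, $p=j$, attains the minimum in (2.7).

## 3 Applications and remarks

Two examples show the size of the gain over (1.2).

**Example 3.1.** Let $j\ge1$ and $k>3j$. Let $A$ have $2j$ singular values equal to $\kappa>1$ and the others equal to one. Then

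$$\omega_j(A)=\frac{\kappa-1}{\kappa+1},\qquad\Omega_{N_j}(A)=0.$$

**Example 3.2.** The gain does not require clustered singular values. Let $k=4j$ and $\sigma_a=q^{-a}$ with $q>1$. The set $\mathbb CI+\mathcal F_j$ has dimension $14j^2+2$. Four intervals of length $j$ require $12j^2$ parameters, or $12j^2+4$ if the scalars $r_p$ are counted. If all intervals are shorter than $j$, then $d(\pi)\ge k^2-k(j-1)>12j^2$. Hence

$$\omega_j(A)=\frac{q^{2j-1}-1}{q^{2j-1}+1},\qquad\Omega_{12j^2}(A)=\frac{q^{j-1}-1}{q^{j-1}+1}.$$

The condition number of $AX$ falls from $q^{2j-1}$ to $q^{j-1}$, which is less than its square root.

For several structures used in preconditioning, the lower bound applies to (1.1) itself, however $X$ is selected.

**Corollary 3.3.** *Let $\mathcal X\subset\mathbb C^{k\times k}$. Suppose that, as $X$ ranges over the invertible members of $\mathcal X$, either all $XX^*$ or all $(XX^*)^{-1}$ lie in a real affine subspace of dimension $N$. Then some $B\in\mathcal O(A)$ satisfies $\delta(BX)\ge\Omega_N(A)$ for every $X\in\mathcal X$.*

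*Proof.* Otherwise, compactness gives $\varepsilon<\Omega_N(A)$ and finitely many invertible $X_i\in\mathcal X$ such that the open sets $\{B:\delta(BX_i)<\varepsilon\}$ cover $\mathcal O(A)$. Let $\{\rho_i\}$ be a subordinate partition of unity.

In the second case, take $\phi(B)=\sum\rho_i(B)(X_iX_i^*)^{-1}$ and output $\phi(B)^{-1/2}$. By (2.1), this is a process with $N$ parameters and error at most $\varepsilon$, contradicting Theorem 2.5.

In the first case, write (2.1) as $(1-\varepsilon)^2(B^*B)^{-1}\le XX^*\le(1+\varepsilon)^2(B^*B)^{-1}$. Take $\phi(B)=\sum\rho_i(B)X_iX_i^*$ and output $\phi(B)^{1/2}$ to get the same contradiction. □

**Example 3.4.** Let $\mathcal X$ consist of the invertible upper triangular matrices with at most $b$ nonzero superdiagonals, adjacent to the diagonal. Alternatively, let it consist of their inverses, as in a banded incomplete QR factorization. The corresponding Hermitian band matrices form a real space of dimension $N=(2b+1)k-b(b+1)$.

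If $k>(b+1)(b+2)$, then Corollary 2.7 applies with $m=b$. So, for any prescribed singular values, there is a matrix on which the best such factor does no better than the best correction along $b$ singular vectors.

The real case differs only in the parameter count.

**Corollary 3.5.** *If $A$, the matrices $B$ and the outputs $X$ are all real, the optimal worst error with $N$ parameters is $\Omega_{2N}(A)$.*

*Proof.* Use orthogonal matrices and real flags in Section 2. The orbit containing (2.2) now has dimension $d(\pi)/2$. Also $\nu=\binom k2$ and $\dim S_g=\nu-c(g)$. Proposition 2.4 is unchanged. If $\varepsilon<\Omega_{2N}(A)$, then Proposition A.1 gives $c(g)\ge N+1$, and again $\dim Z<\nu$. Step 3 requires no orientability, since the coefficients are $\mathbb Z_2$. □

Finally, Theorem 2.5 yields all the Aleksandrov widths of a Hermitian unitary orbit in the spectral norm.

**Corollary 3.6.** *Let $H$ be Hermitian with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Let $\phi$ range over the continuous maps from its unitary similarity orbit into compact metric spaces $K$ of dimension at most $N$. Let $Y:K\to\mathbb C^{k\times k}$ be arbitrary. Then, with $H'$ ranging over the orbit,*

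$$\min_{K,\phi,Y}\ \sup_{H'}\|H'-Y(\phi(H'))\|=\min_{d(\pi)\le N}\ \max_p\frac{\lambda_{a_p}-\lambda_{b_p}}2.$$

*The minimum is attained with $K$ a manifold and $Y$ continuous.*

*Proof.* Denote the right-hand side by $w$. It is attained as in Theorem 2.2, by replacing each group of eigenvalues with its midpoint.

Conversely, let a pair $\phi,Y$ have finite worst error $\eta$. For large $\tau$, put $A=\tau I+H$. Each $B\in\mathcal O(A)$ has $(B^*B)^{1/2}=\tau I+H'$, where $H'$ lies in the orbit and depends continuously on $B$. The output $X=(\tau I+Y(\phi(H')))^{-1}$ satisfies

$$\delta(BX)\le\|(\tau I+H')X-I\|\le\frac{\eta}{\tau-\|H\|-\eta}.$$

By Theorem 2.5, the last quantity is at least $\Omega_N(A)\ge w/(\tau+\|H\|)$. Multiply by $\tau$ and let $\tau\to\infty$ to get $\eta\ge w$. □

## 4 Conclusions

For prescribed singular values, we have determined the least spectral norm error of orthogonalization that $N$ continuous parameters can guarantee. An optimal process groups the singular values and scales each group by a single number. The error of the translated small rank corrections of [11] corresponds to one particular grouping, and it can be lowered whenever another grouping of no greater cost is tighter. For general structures the lower bound is a worst case statement over singular vectors. For unitarily invariant sets it holds for every matrix. Other norms, and processes that use $A$ again when applying $X$, are not covered.

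## Appendix A Monotone admissible sequences

Subspace iteration may deliver the eigenvalues out of order. We show that such disorder never lowers $c(g)$ below what a monotone admissible sequence achieves. The argument pools adjacent violators, as in isotonic regression [1], and chooses their common value in the manner of Zykov symmetrization [21].

**Proposition A.1.** *If $0\le\varepsilon<1$ and $g$ is $\varepsilon$-admissible, then $\Omega_{2c(g)}(A)\le\varepsilon$.*

*Proof.* A *run* of a sequence is a maximal interval on which it is constant. Among the $\varepsilon$-admissible sequences $z$ with $c(z)\le c(g)$, choose one with the fewest runs. We claim that $z$ is non-increasing.

Otherwise, a run $J$ with value $u$ is immediately followed by a run $J'$ with value $v>u$. For $a\in J$ and $b\in J'$,

$$\frac{\sigma_b}{1+\varepsilon}\le\frac{\sigma_a}{1+\varepsilon}\le u<v\le\frac{\sigma_b}{1-\varepsilon}\le\frac{\sigma_a}{1-\varepsilon}.$$

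So for either $t\in\{u,v\}$, assigning the value $t$ to all of $J\cup J'$ gives an admissible sequence $z^{(t)}$ with fewer runs.

No pair within $J\cup J'$ is counted in $c(z)$ or in $c(z^{(t)})$. Let $c_0$ be the number of counted pairs with both indices outside $J\cup J'$, and put

$$\gamma(t)=\#\{a<\min J:z_a>t\}+\#\{b>\max J':z_b<t\}.$$

Then

$$c(z)=c_0+|J|\gamma(u)+|J'|\gamma(v),\qquad c(z^{(t)})=c_0+(|J|+|J'|)\gamma(t).$$

Choosing $t$ with the smaller $\gamma(t)$ gives $c(z^{(t)})\le c(z)$. This contradicts the choice of $z$ and proves the claim.

The runs of $z$ form a grouping $\pi$. As $z$ is non-increasing, $c(z)$ counts exactly the pairs of indices in different runs. Hence $d(\pi)=2c(z)\le2c(g)$. On each run, admissibility gives $\sigma_{a_p}/\sigma_{b_p}\le(1+\varepsilon)/(1-\varepsilon)$. Thus $e(\pi)\le\varepsilon$. □
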